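\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\bf Sufficient dimension reduction for feature matrices without the bilinearity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse regression and support matrix machine methods for dimension reduction assume that the feature matrix has a bilinear conditional mean given its reduction. We show that the matrix structure itself supplies the part of this assumption that the methods use. Take any random matrix with bounded covariance, nearly constant Frobenius norm and stable rank $s$, and any measurable link. For most row and column subspaces, bilinearity holds in operator norm with error $s^{-1/2}$, up to logarithms of $s$. No density, independence, symmetry or moment beyond the second is required. As a result, the principal support matrix machine has the same limit as under Gaussian predictors, from nearly $d$ observations of a $d\times d$ matrix. For a single index we determine the minimax rate, which is $s^{-1/2}+\sqrt{d/n}$ up to logarithms. The phenomenon has no counterpart for vectors: on a binary design covered by the theorem, the vectorized methods miss the index by $37^\circ$ with infinite data. We extend the population result to higher-order tensors and to networks.
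\end{abstract}

\section{Introduction}

In many regression problems each subject contributes a whole matrix. An electroencephalogram is a table of voltages indexed by time and electrode. A connectome is a table of zeros and ones indexed by pairs of brain regions. The entries of such tables are dependent, often discrete, and far more numerous than the subjects.

Let $X\in\R^{d_1\times d_2}$, with $d_1\ge d_2$, be a centered predictor and let $Y$ be a response. Matrix sufficient dimension reduction postulates that
\begin{equation}\label{eq:model}
Y\indep X\mid Z,\qquad Z=U^TXV,
\end{equation}
for some $U\in\R^{d_1\times r_1}$ and $V\in\R^{d_2\times r_2}$. The target is the pair of column spaces, or equivalently the index space $\cS=\{U\Theta V^T:\Theta\in\R^{r_1\times r_2}\}$. Folded inverse regression \citep{LKA,DC} and the principal support matrix machine (PSMM) of \citet{Lee} estimate $\cS$ without modeling the link between $Z$ and $Y$. In exchange they assume that $\E(X\mid Z)$ is linear in $Z$, which Lee states as a bilinearity condition. The condition involves the unknown $U$ and $V$. For binary $X$ with nonsingular covariance it fails at almost every $(U,V)$, because $Z$ then determines $X$.

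The methods, however, use only a consequence of the condition. Write $\Sigma(B)=\E[\langle B,X\rangle X]$ for the covariance operator. The consequence is
\begin{equation}\label{eq:weak}
\E[X\phi(Z)]\in\Sigma(\cS)
\end{equation}
for certain bounded functions $\phi$ determined by the link. Moreover, a method that fits hyperplanes with low-rank normal matrices needs \eqref{eq:weak} only up to a small error in \emph{operator norm}. We show that this holds throughout the following class.

\begin{defn}[Flat predictor]\label{def:flat}
Let $\kappa\ge1$, $0<\eps\le1/4$, $D=d_1d_2$ and $x=X/\sqrt D$. We call $X$ $(\kappa,\eps)$-flat if $\E X=0$ and
\[
\Sigma\preceq\kappa I,\qquad \E(\|x\|_F-1)^2\le\eps^2,\qquad \PP(\|x\|_\op>\eps)\le\eps^2 .
\]
\end{defn}

Thus $X$ has nearly constant size, and its stable rank $\|X\|_F^2/\|X\|_\op^2$ is typically at least of order $\eps^{-2}$. Gaussian matrices are flat with $\eps\asymp d_2^{-1/2}$, and so are some laws with only $2D$ atoms. The class is closed under arbitrary mixtures. We allow $\eps$ to vanish arbitrarily slowly relative to the dimensions.

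Following \citet{HL}, we ask what happens at most index spaces. Throughout, $U$ and $V$ are drawn once, independently of each other and of $X$, with independent $N(0,1/d_1)$ and $N(0,1/d_2)$ entries. Their column spaces are then uniformly distributed. The law of $X$ and the conditional law of $Y$ given $Z$ are fixed before this draw.

In this paper we prove that \eqref{eq:weak} holds in operator norm with error $\eps$, up to logarithms, for every flat predictor and every bounded measurable $\phi$. We then show that the PSMM inherits this accuracy and that no estimator can do better over the class.

\subsection{Related works and our contribution}

\paragraph{The linearity condition}
A random vector satisfies linearity in all directions only if it is elliptical \citep{Eaton}. Building on \citet{DF}, \citet{HL} proved approximate linearity in most directions. \citet{Leeb} and \citet{SL} extended this to conditional variances, several indices and explicit rates. The last two papers assume bounds on marginal densities and nearly Gaussian moments for the Gram matrix of independent copies. These results control the conditional mean itself in Euclidean norm, which is more than \eqref{eq:weak}. They do not apply to \eqref{eq:model}, since the spaces $\cS$ form a null set in the Grassmannian. Our theorem differs from them in kind: it needs no regularity of the law, and its Euclidean version is false (Section~\ref{sec:vec}).

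\paragraph{Principal support matrix machine}
\citet{LAL} introduced the principal support vector machine (PSVM), and \citet{Lee} introduced its rank-one matrix version. Lee proved unbiasedness under bilinearity and sketched a convergence rate under an unverified positive definiteness condition on the Hessian. We keep their idea of comparing a hyperplane with its projection onto the index space, which goes back to \citet{LD}. We bound the distance to $\cS$ in growing dimension with neither assumption.

\paragraph{Low-rank single-index models}
Guarantees for a structured index under an unknown link are available for Gaussian designs \citep{PVY}, elliptical designs \citep{GMW}, designs with a known score \citep{YBL,LKL}, and designs with independent entries \citep{Ai,GW}. A flat design need be none of these. The idea that a random signal can substitute for randomness in the design also appears, for linear regression, in \citet{DSL}.

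\paragraph{Matrix chaos}
Our proofs use the iterated noncommutative Khintchine inequality of \citet{HP}, developed systematically by \citet{BLNV}. It reduces the norm of a matrix polynomial to norms of flattenings of its coefficients. The new ingredients are two bounds on these flattenings that need only flatness, and a reduction of an arbitrary link to those two bounds.

\subsection{Notation and organization}

The symbol $\E_X$ integrates over the predictor and the response with all other variables fixed, and $\E$ integrates over everything. We write $X'$ for an independent copy of $X$, and set $\bar U=\sqrt{d_1}\,U$, $\bar V=\sqrt{d_2}\,V$ and $r=\max(r_1,r_2)$. Hence $Z=\bar U^Tx\bar V$. The matrix $G\in\R^{r_1\times r_2}$ is standard Gaussian, and $\|\cdot\|_{S_p}$ is the Schatten norm. For a tensor $x$ of order $K$ and $S\subset[K]$, the flattening $x_{(S)}$ has rows indexed by the modes in $S$ and columns by the others. We put $\|x\|_\op=\max_{\emptyset\ne S\ne[K]}\|x_{(S)}\|_\op$. We use freely that all moments of a Gaussian polynomial of bounded degree are comparable.

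Section~\ref{sec:pop} proves the population theorem, and Section~\ref{sec:sample} applies it to the PSMM at the sample level. Section~\ref{sec:tensor} treats tensors and networks. Section~\ref{sec:opt} gives the comparison with vectorization and the minimax rate. Section~\ref{sec:disc} concludes.

\section{The bilinearity condition at the population level}\label{sec:pop}

For a bounded Borel function $\phi$ on $\R^{r_1\times r_2}$, define
\[
\Theta_\phi=\E[G\phi(G)],\qquad \Delta(\phi)=\E_X[X\phi(Z)]-\Sigma(U\Theta_\phi V^T).
\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $(\kappa,\eps)$-flat $X$ and every finite family $\cF$ of Borel functions with values in $[-1,1]$,
\[
\Big(\E\max_{\phi\in\cF}\|\Delta(\phi)\|_\op^2\Big)^{1/2}\le Cr^C\kappa\,\eps\,\log^5\frac{|\cF|}{\eps}.
\]
\end{thm}

The dimensions do not appear in the bound. Taking $\phi(z)=\PP(Y\in A\mid Z=z)$ shows that the slice moment $\E_X[X\one\{Y\in A\}]$ used by folded inverse regression lies near $\Sigma(\cS)$, with the Gaussian coefficient $\Theta_\phi$.

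\subsection{Two bounds for matrix chaoses}

Let $\cE=\{\|x\|_\op\le\eps,\ \|x\|_F\le2\}$. Definition~\ref{def:flat} gives $\PP(\cE^c)\le2\eps^2$ and
\begin{equation}\label{eq:bad}
\E[\one_{\cE^c}(1+\|x\|_F^2)]\le8\eps^2,\qquad 1/d_2\le4\eps^2.
\end{equation}
For the second inequality, note that with positive probability $1/4\le\|x\|_F^2\le d_2\|x\|_\op^2\le d_2\eps^2$.

The covariance bound has two consequences. If $f$ takes values in a Hilbert space, the Cauchy--Schwarz inequality in each coordinate of $f$ gives
\begin{equation}\label{eq:bessel}
\|\E_X[X\otimes f]\|_F^2\le\kappa\,\E_X\|f\|^2.
\end{equation}
If a flattening $x_{(S)}$ has $m$ rows, where $m=1$ and $m=D$ are allowed, summing over its columns or rows gives
\begin{equation}\label{eq:cov}
\|\E\,x_{(S)}x_{(S)}^T\|_\op\le\kappa/m,\qquad \|\E\,x_{(S)}^Tx_{(S)}\|_\op\le\kappa m/D.
\end{equation}
For jointly distributed matrices with $\|A_0\|_\op\le a$ almost surely, we also have
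\begin{equation}\label{eq:cs}
\|\E[A_0\otimes A_1\otimes A_2]\|_\op\le a\,\|\E A_1A_1^T\|_\op^{1/2}\,\|\E A_2^TA_2\|_\op^{1/2}.
\end{equation}
To see this, factor the product as $(I\otimes A_1\otimes I)(A_0\otimes I\otimes I)(I\otimes I\otimes A_2)$, test it against two unit vectors, and apply Cauchy--Schwarz.

We quote two results. First, let $M=\sum A_{i_1\dots i_m}g^1_{i_1}\cdots g^m_{i_m}$, with deterministic matrix coefficients and independent standard Gaussian vectors $g^j$. For $S\subset[m]$, let $A_{[S]}$ be the block matrix with block rows indexed by $(i_j)_{j\in S}$ and block columns by the other indices. The iterated Khintchine inequality \citep[Section 9.8]{Pisier03} states that $(\E\|M\|_{S_p}^p)^{1/p}\le C_mp^{m/2}\max_S\|A_{[S]}\|_{S_p}$ for $p\ge2$. Since $\|\cdot\|_{S_p}\le\|\cdot\|_F^{2/p}\|\cdot\|_\op^{1-2/p}$, for $p\ge2\log(1/\eps)$ we get
\begin{equation}\label{eq:nck}
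(\E\|M\|_{S_p}^p)^{1/p}\le C_mp^{m/2}\Big(\eps\|A\|_F+\max_S\|A_{[S]}\|_\op\Big).
\end{equation}
The constant is dimension-free. By expansion in a basis of $L^2[0,1]$, the bound therefore also covers integrals of deterministic kernels against $m$ independent Brownian motions.

Second, let $\Psi$ be an adapted matrix-valued integrand for a multidimensional Brownian motion $\xi$. Let $\xi'$ be a copy of $\xi$ independent of the filtration. For $p\ge2$,
\begin{equation}\label{eq:dec}
\E\Big\|\int\Psi\,d\xi\Big\|_{S_p}^p\le(Cp)^p\,\E\Big\|\int\Psi\,d\xi'\Big\|_{S_p}^p .
\end{equation}
This is the decoupling inequality of \citet{Garling}; see also \citet[Section 3]{NVW}. Its constant is the UMD constant of $S_p$, which is $O(p)$ by \citet{Rand}.

The first lemma handles the quadratic part of the link. We state it for flat tensors of any order $K\ge2$, defined as in Definition~\ref{def:flat} with $D=d_1\cdots d_K$.

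\begin{lem}\label{lem:two}
Let $h$ be a function of $X$ with $|h|\le\one_\cE$. Let $g_k,g_k'\in\R^{d_k}$, $k\in[K]$, be independent standard Gaussian vectors, and put
\[
M=\E_X\big[X\,h\,\langle x,g_1\otimes\cdots\otimes g_K\rangle\langle x,g_1'\otimes\cdots\otimes g_K'\rangle\big].
\]
Then $(\E\|M\|_\op^2)^{1/2}\le C_K\kappa\,\eps\log^K(1/\eps)$.
\end{lem}

\begin{proof}
Fix $\emptyset\ne S_0\ne[K]$. The matrix $M_{(S_0)}$ is a chaos of order $2K$ with coefficient tensor $A=\E_X[hX\otimes x\otimes x]$, and $\|A\|_F\le4\sqrt\kappa$ by \eqref{eq:bessel}. Each $A_{[S]}$ has the form $\E_X[hX_{(S_0)}\otimes x_{(S_1)}\otimes x_{(S_2)}]$. Let the last two factors have $m_1$ and $m_2$ rows. They can be interchanged, so we may assume $m_1\ge m_2$. By \eqref{eq:cov} and \eqref{eq:cs},
\[
\|A_{[S]}\|_\op\le\eps\sqrt D\cdot\sqrt{\kappa/m_1}\cdot\sqrt{\kappa m_2/D}\le\kappa\eps.
\]
Apply \eqref{eq:nck} with $p=2\log(1/\eps)$ and sum over $S_0$.
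\end{proof}

This proof shows why only the linear part of the link survives. Two copies of the predictor are needed to cancel the dimension, and a third copy contributes its operator norm.

The second lemma concerns matrices and handles all higher degrees together. Let $v_1,v_2,v_3$ be columns of $\bar V$, with repetition allowed, and let $w_j=xv_j$.

\begin{lem}\label{lem:three}
There is a function $\beta(\bar V)$ with $\E\beta^2\le C\kappa^2\eps^2$ that has the following property. Fix $\bar V$. Let $h=h(X)\in L^2[0,1]^{\otimes3}$ have norm at most one, and let it vanish unless $\cE$ holds and $\max_j\|w_j\|\le2$. Put
\[
A=\E_X[X\otimes h\otimes w_1\otimes w_2\otimes w_3],
\]
and regard the $j$th index of $h$ and the index of $w_j$ together as the $j$th chaos index. Then $\max_{S\subset[3]}\|A_{[S]}\|_\op\le\beta(\bar V)$.
\end{lem}

\begin{proof}
Suppose first that there are $j\in S$ and $l\notin S$. Apply \eqref{eq:cs} with $A_1=w_j$, $A_2=w_l^T$, and $A_0$ the product of the remaining factors. We have $\|A_0\|_\op\le2\eps\sqrt D$ and $\|\E_Xw_jw_j^T\|_\op\le\kappa\|v_j\|^2/D$. Since $\sqrt D\ge d_2$,
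\[
\|A_{[S]}\|_\op\le2\kappa\eps\max_j\|v_j\|^2/d_2 .
\]
The right side has second moment at most $C\kappa^2\eps^2$.

Now let $S=[3]$ or $S=\emptyset$. Then $\|A_{[S]}\|_\op^2$ is the supremum, over unit vectors $e$, of
\begin{equation}\label{eq:pair}
\|\E_X[\eta\otimes h\otimes w_1\otimes w_2\otimes w_3]\|^2=\E_{X,X'}\big[\langle\eta,\eta'\rangle\langle h,h'\rangle\rho_1\rho_2\rho_3\big].
\end{equation}
Here $\eta=Xe$ or $\eta=X^Te$, respectively, and $\rho_j=\langle w_j,w_j'\rangle$. In both cases $\E\|\eta\|^2\le\kappa d_1$ and $\E\langle\eta,\eta'\rangle^2\le\kappa^2d_1$.

Let $\bar\rho=\langle x,x'\rangle$. The difference $\rho_1\rho_2\rho_3-\prod_j(\rho_j-\bar\rho)$ consists of seven monomials, each containing a factor $\bar\rho$. Each contributes $\pm\|\E_X[x\otimes\zeta]\|_F^2$ to \eqref{eq:pair}, where $\zeta$ is the tensor product of $\eta$, $h$ and two factors chosen from $x,w_1,w_2,w_3$. By \eqref{eq:bessel} and \eqref{eq:bad}, the contribution is at most $16\kappa^2d_1/D\le64\kappa^2\eps^2$ in absolute value.

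By Cauchy--Schwarz, the remaining part of \eqref{eq:pair} is at most $\kappa\sqrt{d_1\Xi}$, where
\[
\Xi=\E_{X,X'}\Big[\one_\cE(X)\one_\cE(X')\prod_{j=1}^3(\rho_j-\bar\rho)^2\Big].
\]
This quantity depends on neither $e$ nor $h$. Given $X$ and $X'$, the variable $\rho_j-\bar\rho=v_j^Tx^Tx'v_j-\tr(x^Tx')$ is a centered Gaussian quadratic form with variance at most $2\|x^Tx'\|_F^2$. Furthermore, $\|x^Tx'\|_F\le2\eps$ when both copies lie in $\cE$. H\"older's inequality and \eqref{eq:cov} yield
\[
\E\,\Xi\le C\eps^4\,\E\|x^Tx'\|_F^2=C\eps^4\tr\big[(\E xx^T)^2\big]\le C\kappa^2\eps^4/d_1.
\]
Hence $\E[\kappa\sqrt{d_1\Xi}]\le C\kappa^2\eps^2$. Take $\beta$ to be the largest of the bounds obtained.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this proof $\lesssim$ hides a factor $Cr^C$. We call a scalar term \emph{negligible} if its absolute value is bounded, for all $\phi$ at once, by a variable with second moment $\lesssim\eps^2$. By \eqref{eq:bessel}, a negligible term $f$ contributes $\lesssim\sqrt\kappa\,\eps$ to the left side of the theorem through $\E_X[Xf]$.

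\medskip\noindent\emph{Step 1: decomposition of the link.}
Put $W=x\bar V$ and $\Gamma=W^TW$. Given $X$ and $V$, the rows of $Z$ are independent $N(0,\Gamma)$ vectors. Let $\cE_1=\cE\cap\{\|\Gamma-I\|_\op\le1/2\}$. On $\cE_1$, let $n_\Gamma$ be the conditional density of $Z$, and let $q_\Gamma$ be the projection of $\phi$ in $L^2(n_\Gamma)$ onto polynomials of degree at most two. In terms of the normalized Hermite polynomials,
\[
q_\Gamma(z)=\sum_{|\alpha|\le2}H_\alpha(z\Gamma^{-1/2})\int\phi(y)H_\alpha(y\Gamma^{-1/2})\,n_\Gamma(y)\,dy .
\]
Differentiate along the segment from $I$ to $\Gamma$. No derivative falls on $\phi$, so
\[
|q_\Gamma(z)-q_I(z)|\lesssim\|\Gamma-I\|_F(1+\|z\|_F^2).
\]
Write $q_I=\phi^{\rm lin}+\phi^{\rm quad}$, where $\phi^{\rm lin}(z)=\E\phi(G)+\langle\Theta_\phi,z\rangle$. Since $\E X=0$, we have $\Delta(\phi)=\E_X[X(\phi-\phi^{\rm lin})(Z)]$. Decompose
\begin{equation}\label{eq:split}
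(\phi-\phi^{\rm lin})(Z)=\one_\cE\,\phi^{\rm quad}(Z)+\one_{\cE_1}(\phi-q_\Gamma)(Z)+f_0.
\end{equation}
Because $\one_{\cE\setminus\cE_1}\le2\|\Gamma-I\|_F$,
\[
|f_0|\lesssim\one_\cE\|\Gamma-I\|_F(1+\|Z\|_F^2)+\one_{\cE^c}(1+\|Z\|_F).
\]
Given $X\in\cE$, the entries of $\Gamma-\|x\|_F^2I$ are centered with variance at most $2\|x^Tx\|_F^2\le8\eps^2$. Also $|\|x\|_F^2-1|\le3|\|x\|_F-1|$ on $\cE$, and each entry of $Z$ has conditional variance $\|x\|_F^2$. Conditional Cauchy--Schwarz and \eqref{eq:bad} now show that $f_0$ is negligible.

\medskip\noindent\emph{Step 2: the quadratic term.}
The variable $\phi^{\rm quad}(Z)$ is a combination, with bounded coefficients, of the variables $Z_{ab}Z_{a'b'}-\delta_{aa'}\delta_{bb'}$. These do not depend on $\phi$, so it suffices to treat each of them.

Write $\bar U=(U^1+U^2)/\sqrt2$ and $\bar V=(V^1+V^2)/\sqrt2$ with four independent standard Gaussian matrices. Put $Z^j=(U^j)^TxV^j$ and $\tilde\Gamma=\bar U^Txx^T\bar U$. We have $2\E[U^1_{ia}U^2_{i'a'}\mid\bar U]=\bar U_{ia}\bar U_{i'a'}-\delta_{ii'}\delta_{aa'}$, and likewise for $V$. Therefore
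\[
4\E[Z^1_{ab}Z^2_{a'b'}\mid X,U,V]=Z_{ab}Z_{a'b'}-\delta_{aa'}\Gamma_{bb'}-\tilde\Gamma_{aa'}\delta_{bb'}+\|x\|_F^2\delta_{aa'}\delta_{bb'} .
\]
On $\cE$, the right side equals $Z_{ab}Z_{a'b'}-\delta_{aa'}\delta_{bb'}$ up to a negligible term, as in Step 1. By Jensen's inequality it remains to bound $\E_X[X\one_\cE Z^1_{ab}Z^2_{a'b'}]$. Lemma~\ref{lem:two} does this. The first term of \eqref{eq:split} thus contributes $\lesssim\kappa\eps\log^2(1/\eps)$.

\medskip\noindent\emph{Step 3: the remainder as a stopped stochastic integral.}
The map $\phi\mapsto\one_{\cE_1}(\phi-q_\Gamma)(Z)$ is an $L^2$ contraction for the unconditional law of $Z$. By approximation and \eqref{eq:bessel}, we may assume that each $\phi$ is smooth with compact support. Our bounds will use only $|\phi|\le1$.

Fix $V$, and let $(\bar U_t)_{t\le1}$ be a standard matrix Brownian motion with $\bar U_1=\bar U$. For fixed $X$ in $\cE_1$, put $Z_t=\bar U_t^TW$ and $f(t,z)=\E\phi(z+Z_1-Z_t)$. In this step, expectations are over the Brownian motion. Every spatial derivative of $f$, evaluated at $(t,Z_t)$, is a martingale. Three applications of It\^o's formula give
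\begin{equation}\label{eq:ito}
(\phi-q_\Gamma)(Z)=\iiint_{0<t_1<t_2<t_3<1}\nabla^3f(t_1,Z_{t_1})[dZ_{t_1},dZ_{t_2},dZ_{t_3}].
\end{equation}
Indeed, the three preceding terms of the expansion form a quadratic polynomial in $Z$, and the triple integral is orthogonal to all such polynomials. Define
\[
Q_t=\int_0^t\frac{(1-s)^2}{2}\,\|\nabla^3f(s,Z_s)\|_F^2\,ds .
\]
The same expansion started at time $t$ shows that the part of \eqref{eq:ito} with $t_1>t$ is an orthogonal projection of $\phi(Z)$, conditionally on the past. Its conditional second moment is therefore at most one. It\^o's isometry and $\Gamma\succeq I/2$ give
\[
\E[Q_1-Q_t\mid(\bar U_s)_{s\le t}]\le8.
\]
By optional stopping this also holds at stopping times. Markov's inequality at the successive hitting times of $16,32,\dots$ yields $\PP(Q_1\ge16j)\le2^{-j}$.

Set $p=2\log(|\cF|/\eps)$ and $j=\lceil2p\rceil$. Let $\tau$ be the time at which $Q$ reaches $16j$, or $1$ if it does not. Restricting \eqref{eq:ito} to $t_1\le\tau$ changes it by a variable with second moment at most
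\[
(3/2)^3\,\E(Q_1-Q_\tau)\le27\cdot2^{-j}\le27\eps^2/|\cF|.
\]
Summing over $\cF$ shows that these changes are negligible.

\medskip\noindent\emph{Step 4: decoupling.}
The stopped integral is a sum of at most $r^6$ terms, one for each partial derivative $\partial_{a_1b_1}\partial_{a_2b_2}\partial_{a_3b_3}f$. Fix one term. Let $w_l$ be column $b_l$ of $W$, let $\xi^l_t$ be column $a_l$ of $\bar U_t$, and put
\[
h(t_1,t_2,t_3)=\one_{\cE_1}\one\{t_1\le\tau,\ t_1<t_2<t_3\}\,\partial_{a_1b_1}\partial_{a_2b_2}\partial_{a_3b_3}f(t_1,Z_{t_1}).
\]
For every $X$ and every Brownian path, $\|h\|^2\le Q_\tau\le Cp$. Multiply the term by $X$ and apply $\E_X$. The integrands are bounded, so the stochastic Fubini theorem gives the matrix
\[
M_\phi=\iiint\E_X\big[X\,h(t_1,t_2,t_3)\otimes w_1\otimes w_2\otimes w_3\big]\,[d\xi^1_{t_1},d\xi^2_{t_2},d\xi^3_{t_3}].
\]
On the simplex, the integrand depends only on $t_1$ and on the path up to time $t_1$.

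Use \eqref{eq:dec} to replace $\xi^3$ by an independent Brownian motion, and condition on that motion. After exchanging the order of integration, the expression is an It\^o integral in $t_2$ with an adapted integrand. So we may replace $\xi^2$ in the same way, and then $\xi^1$. The total cost is a factor $(Cp)^3$.

Now condition on the original path. What remains is a decoupled Gaussian chaos whose coefficient tensor is that of Lemma~\ref{lem:three}, multiplied by at most $C\sqrt p$. By \eqref{eq:bessel}, its Frobenius norm is at most $C\sqrt{\kappa p}$. Hence \eqref{eq:nck} gives
\[
\big(\E[\|M_\phi\|_{S_p}^p\mid V]\big)^{1/p}\le Cp^{3}\,p^{3/2}\,p^{1/2}\big(\kappa\eps+\beta(\bar V)\big).
\]
Taking the maximum over $\cF$ costs a factor $|\cF|^{1/p}\le e$. Taking the second moment in $V$ and summing the $r^6$ terms gives a contribution $\lesssim\kappa\eps p^5$. This completes the proof. \qed

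\section{Principal support matrix machine at the sample level}\label{sec:sample}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ from \eqref{eq:model}, given $U$ and $V$. Let $\tilde Y\in\{-1,1\}$ record whether $Y$ exceeds a fixed cut point, and put $\pi_y(z)=\PP(\tilde Y=y\mid Z=z)$. The PSMM minimizes
\begin{equation}\label{eq:psmm}
\hat L(B,t)=\langle B,\hat\Sigma(B)\rangle+\frac\lambda n\sum_{i=1}^n\chi_i\big\{1-\tilde Y_i(\langle B,X_i\rangle-t)\big\}_+
\end{equation}
over $t\in\R$ and matrices $B$ of rank at most one. This is the objective of \citet{Lee}, with the sample mean absorbed into $t$. We have added the trimming weights $\chi_i=\one\{\|X_i\|_F\le2\sqrt D\}$, which all equal one when, for example, the entries are bounded by two.

The operator $\hat\Sigma$ is any positive definite estimate of $\Sigma$. Write $\|B\|_\Sigma^2=\langle B,\Sigma(B)\rangle$, and let $\gamma$ be the least number with $(1-\gamma)\Sigma\preceq\hat\Sigma\preceq(1+\gamma)\Sigma$. The Gaussian counterpart of \eqref{eq:psmm} is the fixed-dimensional objective
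\[
L_0(\Theta,t)=\|\Theta\|_F^2+\lambda\sum_{y=\pm1}\E\Big[\pi_y(G)\big\{1-y(\langle\Theta,G\rangle-t)\big\}_+\Big].
\]
Let $\mathcal M_0$ be the set of $\Theta$ occurring in its minimizers over rank at most one. Distances below are in Frobenius norm.

\begin{thm}\label{thm:psmm}
Let $X$ be $(\kappa,\eps)$-flat with Kronecker covariance $\Sigma(B)=\Sigma_rB\Sigma_c$ and $\Sigma\succeq\kappa^{-1}I$. Let $(\hat B,\hat t)$ be any measurable global minimizer of \eqref{eq:psmm}.
\begin{enumerate}
\item With $C$ depending only on $r,\kappa,\lambda$,
\[
\E\big[\dist^2(\hat B,\cS)\wedge1\big]\le C\Big\{\eps^2\log^{10}\frac1\eps+\frac{d_1\log d_1}{n}+\E(\gamma^2\wedge1)\Big\}.
\]
\item Fix $r_1,r_2,\kappa,\lambda$ and a link with $0<\E\pi_1(G)<1$. Along any sequence on which this bound vanishes, $\min_{\Theta\in\mathcal M_0}\|\hat B-U\Theta V^T\|_F\to0$ in probability.
\end{enumerate}
\end{thm}

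\begin{proof}
We may assume $n\ge d_1\log d_1$. We work on the event that $\gamma\le1/2$ and the singular values of $U$ and $V$ are at least $1/2$. By Chebyshev's inequality and \eqref{eq:bad}, its complement has probability at most $C\eps^2+4\E(\gamma^2\wedge1)$.

The $\Sigma$-orthogonal projection onto $\cS$ is $\Pi B=P_rBP_c^T$, where $P_r=U(U^T\Sigma_rU)^{-1}U^T\Sigma_r$ and $P_c$ is defined likewise. It does not increase rank. Write $\Pi\hat B=U\hat\Theta V^T$ and $R=\hat B-\Pi\hat B$, so that $R$ has rank at most two. Since $\hat L(\hat B,\hat t)\le\hat L(0,0)\le\lambda$, we have $\|\hat B\|_\Sigma^2\le2\lambda$ and $\|\hat\Theta\|_F\le C_1:=4\sqrt{2\kappa\lambda}$.

We first construct finitely many approximate subgradients of the hinge loss. Let $\eta=\eps^2$ and take an $\eta$-net of $\{\|\Theta\|_F\le C_1,\ |t|\le1+1/\eta\}$. Let $\mathcal A$ consist of the functions $\alpha(y,z)=\one\{y(\langle\Theta_0,z\rangle-t_0)<1\}$ for $(\Theta_0,t_0)$ in the net, together with $\one\{y=1\}$ and $\one\{y=-1\}$. Then $\log|\mathcal A|\le C\log(1/\eps)$.

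For any $\|\Theta\|_F\le C_1$ and $t\in\R$, put $m=1-y(\langle\Theta,z\rangle-t)$. There is an $\alpha\in\mathcal A$ such that, for all $y$ and $z$,
\begin{equation}\label{eq:slack}
m_+-\alpha m\le C\eta(1+\|z\|_F^2).
\end{equation}
Indeed, if $|t|\le1+1/\eta$, choose the nearest net point, with corresponding value $m_0$. The left side is then at most $|m-m_0|$. Otherwise choose $\alpha=\one\{yt>0\}$. The left side is then at most $(|\langle\Theta,z\rangle|-1/\eta)_+\le\eta\langle\Theta,z\rangle^2$.

Let $\phi_\alpha(z)=\sum_yy\,\pi_y(z)\alpha(y,z)$ and
\[
\delta=\max_{\alpha\in\mathcal A}\Big\|\frac1n\sum_i\chi_i\alpha(\tilde Y_i,Z_i)\tilde Y_iX_i-\Sigma(U\Theta_{\phi_\alpha}V^T)\Big\|_\op .
\]
Given $U$ and $V$, the summands are i.i.d., with norm at most $2d_1$ and row and column second moments at most $\kappa d_1$. By the matrix Bernstein inequality \citep{Tropp}, their average deviates from its mean by more than $s$ with probability at most $2d_1\exp\{-cns^2/(d_1(\kappa+s))\}$. By \eqref{eq:bessel}, that mean is within $\sqrt\kappa\,\eps$ of $\E_X[X\phi_\alpha(Z)]$. Also $\log|\mathcal A|\le C\log d_1$ by \eqref{eq:bad}. A union bound and Theorem~\ref{thm:main} give
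\begin{equation}\label{eq:delta}
\E\delta^2\le C\{\eps^2\log^{10}(1/\eps)+d_1\log d_1/n\}.
\end{equation}

Choose $\alpha$ for $(\hat\Theta,\hat t)$. The $i$th hinge loss at $\hat B$ satisfies
\[
\{m_i-\tilde Y_i\langle R,X_i\rangle\}_+\ge\alpha_im_i-\alpha_i\tilde Y_i\langle R,X_i\rangle .
\]
We average with weights $\chi_i$ and use \eqref{eq:slack}. Since $R$ is orthogonal to $\Sigma(\cS)$ and has rank at most two, the average of the last term is at most $\sqrt2\,\delta\|R\|_F$ in absolute value. The quadratic parts of $\hat L$ at $\hat B$ and $\Pi\hat B$ differ by at least $\frac12\|R\|_\Sigma^2-2\gamma\sqrt{2\lambda}\|R\|_\Sigma$. Hence
\begin{equation}\label{eq:basic}
0\ge\hat L(\hat B,\hat t)-\hat L(\Pi\hat B,\hat t)\ge\tfrac12\|R\|_\Sigma^2-C(\gamma+\delta)\|R\|_\Sigma-\frac{C\eps^2}{n}\sum_i(1+\|Z_i\|_F^2).
\end{equation}
Solving for $\|R\|_\Sigma$ and using \eqref{eq:delta} proves part 1.

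For part 2, \eqref{eq:basic} shows that $(\hat\Theta,\hat t)$ minimizes $L_n(\Theta,t)=\hat L(U\Theta V^T,t)$ over rank at most one, up to $o_P(1)$. We claim that $L_n\to L_0$ pointwise in probability. The quadratic part converges because $U^T\Sigma_rU$ and $V^T\Sigma_cV$ concentrate and $\tr\Sigma/D=\E\|x\|_F^2\to1$.

For the hinge part, let $Z'=U^TX'V$. Given $X,X',V$, the pair $(Z,Z')$ is Gaussian. Its covariance tends to the identity in probability, by flatness and $\E\langle x,x'\rangle^2\le\kappa^2/D$. So $(Z,Z')$ converges in total variation to two independent copies of $G$. It follows that $\E_X\phi(Z)\to\E\phi(G)$ in probability for bounded Borel $\phi$. Since $\E\|Z\|_F^2$ is bounded, this extends to $\phi$ of linear growth, and the effects of sampling and trimming are $o_P(1)$. This proves the claim.

The functions $L_n$ are convex, so the convergence is uniform on compact sets. The limit $L_0$ is coercive because both labels have positive probability. By convexity, $(\hat\Theta,\hat t)$ lies in a fixed ball with probability tending to one. Hence $\dist(\hat\Theta,\mathcal M_0)\to0$ in probability, and $R\to0$ completes the proof.
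\end{proof}

By part 2, on every flat design the PSMM finds the directions that it would find on a Gaussian design. Neither uniqueness of the minimizer nor a Hessian is involved.

The term $\gamma$ is easy to control. Suppose $\|X\|_F\le2\sqrt D$ and $n\ge d_1\log d_1$. Take $\hat\Sigma(B)=\hat A_rB\hat A_c/\tr\hat A_r$, with $\hat A_r=n^{-1}\sum X_iX_i^T$ and $\hat A_c=n^{-1}\sum X_i^TX_i$. The matrix Bernstein inequality then gives $\gamma=O_P(\sqrt{d_1\log d_1/n})$.

\section{Extension to higher order tensors and networks}\label{sec:tensor}

We consider two further settings.
\begin{itemize}
\item[(T)] $X$ is a flat tensor of order $K\ge2$, and $Z=X\times_1U_1^T\cdots\times_KU_K^T$. The matrices $U_k\in\R^{d_k\times r_k}$ are independent with independent $N(0,1/d_k)$ entries. Here $G$ is a standard Gaussian array.
\item[(S)] $X$ is a flat symmetric matrix with zero diagonal, such as a centered and scaled adjacency matrix, and $Z=U^TXU$. Here $K=2$, and $G$ is a centered symmetric Gaussian matrix with $\Var\langle\omega,G\rangle=2\|\omega\|_F^2$ for symmetric $\omega$.
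\end{itemize}
Let $\phi^{\rm lin}$ be the best affine approximation of $\phi$ in $L^2$ of the law of $G$, and put $\Delta(\phi)=\E_X[X(\phi-\phi^{\rm lin})(Z)]$. As before, $\E_X[X\phi^{\rm lin}(Z)]$ lies in the image of the index space under $\Sigma$.

\begin{thm}\label{thm:tensor}
In either setting, with $C$ depending only on $K$ and the ranks,
\[
\big(\E\|\Delta(e^{i\langle\omega,\cdot\rangle})\|_\op^2\big)^{1/2}\le C\kappa(1+\|\omega\|_F)^{2K+4}\,\eps\log^K(1/\eps).
\]
For every fixed bounded Borel $\phi$, we have $\E\|\Delta(\phi)\|_\op^2\to0$ as $\eps\to0$, uniformly over dimensions and $(\kappa,\eps)$-flat predictors.
\end{thm}

\begin{proof}
We reduce the whole nonlinear part to Lemma~\ref{lem:two}. The argument combines a Gaussian rotation, in the spirit of \citet{Pisier86}, with Malliavin--Stein interpolation \citep{NP}.

Write the frequency as $t\omega$, with $t\ge0$ and $\|\omega\|_F=1$. In (S) we may take $\omega$ symmetric. Fix $X\in\cE$, and let the standard Gaussian vector $g$ list the rescaled entries of the index matrices. Then $F=\langle\omega,Z\rangle$ equals $\Lambda(g,\dots,g)$, where the $K$-linear form $\Lambda$ reads the $k$th index matrix from its $k$th argument. The flattenings of $\Lambda$ are Kronecker products of those of $x$ and $\omega$, so $\|\Lambda\|_\op\le\eps$ and $\|\Lambda\|_F\le2$. The variable $F$ lies in the $K$th Wiener chaos; in (S) this uses $\tr x=0$. Its variance is $\sigma^2=\sigma_0^2\|x\|_F^2$, where $\sigma_0^2=\Var\langle\omega,G\rangle$.

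Write $g=cg^0+b(g^1+\dots+g^{2K})$, with independent standard Gaussian $g^j$ and $2Kb^2=1-c^2=1/(2+t^2)$. Define the independent variables
\[
F_0=\Lambda(g^0,\dots,g^0),\quad F_1=\Lambda(g^1,\dots,g^K),\quad F_2=\Lambda(g^{K+1},\dots,g^{2K}).
\]
Then $\E[F_j\mid g]=\rho_jF$, with $\rho=(c^K,b^K,b^K)^T$. The residuals $R_j=F_j-\rho_jF$ have covariance matrix $\operatorname{diag}(\Var F_j)-\sigma^2\rho\rho^T$. Let $R'$ be an independent centered Gaussian vector with this covariance.

We first derive an exact identity for $R'$. For real $y$, put $N_j=\rho_jy+R_j'$ and $e_y(s)=\exp(isy+\sigma^2s^2/2)$. Then
\[
\E\exp\Big(i\sum_js_jN_j\Big)=\exp\Big(-\frac12\sum_js_j^2\Var F_j\Big)\,e_y\Big(\sum_j\rho_js_j\Big).
\]
Differentiating in $s_1$ and $s_2$ at zero gives
\[
e_y''(s)=-b^{-2K}e^{\sigma^2s^2/(2\rho_0^2)}\,\E[N_1N_2e^{isN_0/\rho_0}].
\]
Taylor's formula for $e_y$ now yields
\begin{equation}\label{eq:exact}
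e^{ity}-e^{-\sigma^2t^2/2}(1+ity)=\E\Psi_y(R'),
\end{equation}
where $\Psi_y(R')=h(N_0)N_1N_2$ and
\[
h(u)=-b^{-2K}\int_0^t(t-s)\exp\Big\{\frac{\sigma^2}{2}\Big(\frac{s^2}{\rho_0^2}-t^2\Big)+\frac{isu}{\rho_0}\Big\}ds .
\]
Our choice of $c$ ensures $t^2(\rho_0^{-2}-1)\le2^K$. Hence $h$, $h'$ and $h''$ are bounded by $C(1+t)^{2K+4}$.

Next we replace $R'$ by $R$, conditionally on $g$. Complete $g$ to an orthogonal change of variables $(g,\tilde g)$ of $(g^0,\dots,g^{2K})$. Split $R_j=\sum_{m=1}^KR_{jm}$ according to Hermite degree in $\tilde g$, and put
\[
T_{jl}=\sum_{m=1}^Km^{-1}\langle\nabla_{\tilde g}R_{jm},\nabla_{\tilde g}R_l\rangle .
\]
Gaussian integration by parts gives $\E[R_j\psi(R)\mid g]=\sum_l\E[T_{jl}\partial_l\psi(R)\mid g]$. In particular, $\E T_{jl}=\E R_jR_l$. Differentiating along $\sqrt\theta R+\sqrt{1-\theta}R'$, we obtain
\[
\E[\Psi_F(R)-\Psi_F(R')\mid g]=\frac12\sum_{j,l}\int_0^1\E\big[(T_{jl}-\E T_{jl})\,\partial_{jl}\Psi_F(\sqrt\theta R+\sqrt{1-\theta}R')\mid g\big]d\theta .
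\]
By the product formula, $T_{jl}-\E T_{jl}$ is a linear combination of boundedly many multiple Wiener integrals, with bounded coefficients. Before symmetrization, each kernel contracts two copies of $\Lambda$ along at least one and at most $K-1$ modes, with linear maps of norm at most one applied to the modes. Such a kernel is a product of two nontrivial flattenings, so its norm is at most $\|\Lambda\|_\op\|\Lambda\|_F\le2\eps$. Thus $T_{jl}-\E T_{jl}$ has $L^4$ norm at most $C\eps$. Since $\Psi_F(R)=h(F_0)F_1F_2$, equation \eqref{eq:exact} gives
\[
\big\|e^{itF}-e^{-\sigma^2t^2/2}(1+itF)-\E[h(F_0)F_1F_2\mid g]\big\|_{L^2}\le C(1+t)^{2K+4}\eps .
\]

Now let $X$ vary. We have $\phi^{\rm lin}(Z)=e^{-\sigma_0^2t^2/2}(1+itF)$. By flatness, replacing $\sigma$ by $\sigma_0$ and discarding $\cE^c$ cost at most $C(1+t)^2\eps$ in $L^2$. By \eqref{eq:bessel} and Jensen's inequality, it remains to bound $\E_X[X\one_\cE h(F_0)F_1F_2]$. Condition on $g^0$, expand $F_1$ and $F_2$ over the entries of $\omega$, and apply Lemma~\ref{lem:two} to the real and imaginary parts. This proves the first assertion.

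For the second, we use the following fact \citep{NuP,NPoly}. A vector of multiple Wiener integrals of fixed order converges in total variation to a Gaussian vector if its covariance has a nonsingular limit and all nontrivial contractions of each kernel with itself tend to zero. This applies to the distinct entries of $Z$ along any deterministic sequence with $\|x\|_\op\to0$ and $\|x\|_F\to1$. Averaging over $X$, we find that $Z\to G$ in total variation along any sequence of flat predictors with $\eps\to0$. For a trigonometric polynomial $\psi$, the first assertion and \eqref{eq:bessel} then give
\[
\limsup\E\|\Delta(\phi)\|_\op^2\le C\kappa\,\E|\phi(G)-\psi(G)|^2 .
\]
Trigonometric polynomials are dense in $L^2$ of the law of $G$, so the limit is zero.
\end{proof}

\section{Comparison with vectorization and optimality}\label{sec:opt}

Here $r_1=r_2=1$, and we write $u,v$ for $U,V$.

\subsection{A binary design on which vectorization fails}\label{sec:vec}

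Let $H$ be a $d\times d$ Hadamard matrix with $d\ge16$, and let $H_a$ be the diagonal matrix formed from its $a$th row. The $d^2$ sign matrices $H_aHH_b$ are pairwise orthogonal, and each has operator norm $\sqrt d$. Let $X$ be uniform on these matrices and their negatives. Then $\Sigma=I$, and $X$ is $(1,d^{-1/2})$-flat.

Let $Y=\sign(u^TXv)$ and $M=\E_X[XY]$. Least squares and sliced inverse regression on $\operatorname{vec}(X)$ both return the direction of $M$ at the population level. Expanding in the orthogonal basis gives $\langle M,X\rangle=Y$ and $\|M\|_F=1$.

The PSVM returns the same direction. Its objective is $\E_X[f^2+\lambda\{1-Y(f-t)\}_+]$ with $f=\langle B,X\rangle$. By symmetry and convexity, $t=0$ is optimal. The pointwise minimizer is then $f=\min(1,\lambda/2)Y$, which is attained by a multiple of $M$.

The proof of Theorem~\ref{thm:psmm} shows that $\langle M,uv^T\rangle=\E_X|Z|\to\sqrt{2/\pi}$ in probability as $d\to\infty$. So all three vectorized methods miss $uv^T$ by an angle tending to
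\[
\arccos\sqrt{2/\pi}\approx37^\circ ,
\]
even with infinite data. In contrast, $\mathcal M_0$ consists of one positive number. By Theorem~\ref{thm:psmm}, the angle for the PSMM tends to zero once $n/(d\log d)\to\infty$. The rank constraint therefore removes a bias, in addition to reducing variance.

The example shows that Theorem~\ref{thm:main} is false in Frobenius norm. The same calculation applies to an unstructured Gaussian index in $\R^{d^2}$. Hence identity covariance and constant length do not imply approximate linearity for vectors.

\subsection{The minimax rate}

Let $\mathcal P_\eps$ be the class of models in which $X$ is $(1,\eps)$-flat with $\Sigma=I$, the response takes values $\pm1$, and $\E(Y\mid X,u,v)=\phi(u^TXv)$ with $\E[G\phi(G)]\ge1/2$. Let $B_*=uv^T/(\|u\|\|v\|)$. The risk below averages over $u$ and $v$.

\begin{thm}\label{thm:minimax}
There are absolute constants $c,C,C_0>0$ such that, for $C_0d_2^{-1/2}\le\eps\le1/4$ and $n\ge d_1\log d_1$,
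\[
c\Big(\eps^2+\frac{d_1}n\Big)\le\inf_{\hat B}\sup_{\mathcal P_\eps}\E\|\hat B-B_*\|_F^2\le C\Big(\eps^2\log^{10}\frac1\eps+\frac{d_1\log d_1}n\Big).
\]
The upper bound is attained by the leading singular pair of $\hat M=n^{-1}\sum_i\chi_iY_iX_i$. The lower bound holds even if the design and the link are known.
\end{thm}

\begin{proof}
We have $\E\|B_*-uv^T\|_F^2\le C/d_2\le C\eps^2/C_0^2$. As in \eqref{eq:delta}, $\E\|\hat M-\Theta_\phi B_*\|_\op^2$ is bounded by the right side of the theorem. The best rank-one approximation of $\hat M$ is within $2\sqrt2\|\hat M-\Theta_\phi B_*\|_\op$ of $\Theta_\phi B_*$ in Frobenius norm. Normalizing it multiplies the error by at most $2/\Theta_\phi\le4$. This proves the upper bound.

For large $C_0$, it suffices to prove the lower bound with $uv^T$ in place of $B_*$. Reveal $v$, and note that $\|\hat B-uv^T\|_F\ge\|v\|\|\hat u-u\|$ for $\hat u=\hat Bv/\|v\|^2$.

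Let $s=\lceil16/\eps^2\rceil$, so that $s\le d_2$. Partition the rows into blocks of size at least $s$. Choose a block $J$ with probability $|J|/d_1$, fill it with independent $N(0,d_1/|J|)$ entries, and set the other rows of $X$ to zero. Then $\Sigma=I$. Given $J$, the norm $\|x\|_\op$ has mean at most $|J|^{-1/2}+d_2^{-1/2}\le\eps/2$ and variance at most $1/(|J|d_2)\le\eps^4/256$. Also $\E[(\|x\|_F^2-1)^2\mid J]=2/(|J|d_2)$. Hence $X$ is $(1,\eps)$-flat. We use two such designs.

First take a single block and $Y=\sign(u^TXv+e)$ with independent $e\sim N(0,1)$. Here $\E[G\phi(G)]=1/\sqrt\pi>1/2$. Even if $u^TX_iv+e_i$ is observed, the Bayes risk for $u$ given $v$ is
\[
\E\Big[\tr\Big(d_1I+\sum_iX_ivv^TX_i^T\Big)^{-1}\,\Big|\,v\Big]\ge\frac{d_1}{d_1+n\|v\|^2},
\]
by Jensen's inequality. This gives the lower bound $cd_1/n$.

Next take blocks with sizes in $[s,2s]$ and $Y=\sign(u^TXv)$. The law of the data depends on $u$ only through the directions $u_J/\|u_J\|$, which are independent of the lengths $\|u_J\|$. The variance of a chi variable is bounded below by an absolute constant. Hence, for every $n$,
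\[
\E[\|\hat u-u\|^2\mid v]\ge\sum_J\Var\|u_J\|\ge\frac{d_1}{2s}\cdot\frac c{d_1}\ge c'\eps^2.
\]
The larger of the two bounds is at least half their sum.
\end{proof}

The last bound holds even when the joint law of $(X,Y)$ is known. Applied to the leading singular pair of $\E_X[XY]$, it shows that the order $\eps$ in Theorem~\ref{thm:main} cannot be improved.

\section{Conclusion and discussion}\label{sec:disc}

For a feature matrix with bounded covariance, nearly constant size and large stable rank, the useful part of the bilinearity condition holds at most index spaces. It holds in the norm that low-rank hyperplanes can detect, and its error is the inverse square root of the stable rank up to logarithms.

Neither the rank condition nor the size condition can simply be dropped. Theorem~\ref{thm:minimax} shows this for the stable rank. For the size, split the rows into blocks of $d_1/4$ and $3d_1/4$, choose one with probability $1/2$, and fill it with independent $N(0,2)$ entries. Then $\Sigma=I$ and the stable rank diverges with $d_2$. Yet for the sign link, $\E_X[XY]$ gives the two blocks of $u$ equal length, and misses $uv^T$ by $15^\circ$ in the limit.

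The results have limits. They concern most index spaces and do not certify a given one, such as a pair of coordinate subspaces. Theorem~\ref{thm:psmm} concerns global minimizers with fixed cut points, and does not show that alternating minimization finds them; the estimator in Theorem~\ref{thm:minimax} needs only a singular value decomposition. For tensors and networks we obtain the rate $\eps$, up to logarithms, only for smooth links. Whether it holds there for all bounded links, and whether the logarithms in Theorem~\ref{thm:main} can be removed, remain open.

\end{document}
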